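# Convolutional Networks for Quadratic PDEs: Sharp Channel Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks are a common tool for learning the dynamics of a PDE from gridded data, and their cost is governed by the number of channels. Celledoni, Jackaman, Murari and Owren proved that a two-layer $\mathrm{ReLU}^2$ network with $6I+4$ channels represents every $3\times3$ finite difference semi-discretization with $I$ quadratic interactions. We determine the least number of channels for each such scheme. It is at most $\min\{4I+4,20\}$, and at most $\min\{2I+2,10\}$ on bounded sets. If an arbitrarily small error is allowed, $\min\{2I+1,10\}$ channels suffice with any smooth non-affine activation. We then show that, over general stencils, the counts $4I+4$, $2I+2$ and $2I+1$ are optimal even when both layers have filters of arbitrary size. In particular, for a generic PDE of high enough order or dimension, no two-layer convolutional network with $2I$ channels is consistent, whatever its continuous activation.

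## 1 Introduction

The method of lines turns an evolutionary partial differential equation (PDE) into a system of ordinary differential equations by replacing spatial derivatives with finite differences. On a uniform grid these differences are convolutions. This observation underlies architectures such as PDE-Net [2], and it gives a way to measure the expressivity of a convolutional neural network (CNN): one asks how large the network must be to contain a classical scheme.

Celledoni, Jackaman, Murari and Owren [1] took this approach for PDEs with a linear term and $I$ quadratic interactions. Their Theorem 1 represents any $3\times3$ semi-discretization by a two-layer CNN with activation $\mathrm{ReLU}^2$, output filters of size $1\times1$, and $6I+4$ channels. They give no lower bound, and they leave other activations as an open direction. Their experiments use wider filters in both layers.

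Our goal is to replace this sufficient count by the optimal one. We give a formula for the least number of channels of every scheme, in three senses of representation. We also show that wider filters do not improve the worst case in terms of $I$. Table 1 summarizes the results.

| Representation | Activation | $3\times3$ scheme, $1\times1$ output filters | General scheme, arbitrary filters |
|---|---|---|---|
| exact, everywhere | $\mathrm{ReLU}^2$ | $\min\{4I+4,20\}$ | $4I+4$ |
| exact, on bounded sets | $\mathrm{ReLU}^2$ | $\min\{2I+2,10\}$ | $2I+2$ |
| to any accuracy, on bounded sets | $\mathrm{ReLU}^2$, tanh, softplus, … | $\min\{2I+1,10\}$ | $2I+1$ |

*Table 1. Channels that are necessary and sufficient in the worst case. The bound of [1] is $6I+4$.*

The constructions draw on known ideas. A product can be computed with four $\mathrm{ReLU}^2$ units [3], and inserting this identity in [1] already gives the upper bound $4I+4$. Exact shallow representations of general polynomials appear in [4, 5], and [5] confines the pre-activations to a polynomial piece of the activation, as we do on bounded sets. For the activation $y^2$, the link between width and matrix rank is classical; see [6]. Extracting polynomials from a Taylor expansion of the activation is also standard [7], and the version in [8] uses four units per product. For deep ReLU networks, [9] approximates polynomial nonlinearities of PDEs with a size logarithmic in the inverse error.

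Most of our work concerns the lower bounds in the last column. A channel with a wide output filter supplies many neurons to each pixel, so a rank bound on the number of neurons does not give the number of channels. Such networks are known in system identification as parallel Wiener–Hammerstein models, where they are identified by decomposing their Volterra kernels [10]. We use the first two of these kernels, in Fourier variables. We are not aware of earlier sharp channel bounds for quadratic operators that hold for every filter size.

Section 2 states the problem, and section 3 reduces it to questions about quadratic maps. Section 4 solves it for the architecture of [1]. Section 5 proves the lower bounds for arbitrary filters. Section 6 gives examples, and section 7 discusses what remains open.

## 2 Convolutional networks for semi-discretized PDEs

We consider periodic solutions on $[0,1]^d$ of

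$$
\partial_tu=\mathcal F(u):=\mathcal Lu+\sum_{i=1}^I\mathcal D_{2i-1}u\cdot\mathcal D_{2i}u, \tag{1}
$$

where $\mathcal L,\mathcal D_1,\dots,\mathcal D_{2I}$ are linear differential operators with real constant coefficients. The scalar factors $\beta_i$ of [1] are absorbed into $\mathcal D_{2i}$.

### 2.1 The vector field and the network

Let $G=(\mathbb Z/p\mathbb Z)^d$, and let $(S_pu)_g=u(g/p)$ denote sampling. A filter $K\in\mathbb R^G$ acts on $U\in\mathbb R^G$ by $(K*U)_h=\sum_gK_gU_{h+g}$. It has width at most $w$ if it is supported in a centered box with at most $w$ points per side. The semi-discretizations and the networks are

$$
F(U)=L*U+\sum_{i=1}^I(D_{2i-1}*U)\odot(D_{2i}*U), \tag{2}
$$

$$
F_\theta(U)=\sum_{c=1}^CH_c*\sigma(K_c*U+b_c)+b_0. \tag{3}
$$

Here $\odot$ and the continuous activation $\sigma$ act entry-wise, the biases are scalars, and $C$ is the number of channels. The network has *pointwise output* if every $H_c$ is supported at $0$, as in [1, Theorem 1]. We write $\sigma_2(y)=\max\{0,y\}^2$ and $B_R=\{U:\|U\|_\infty\le R\}$.

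**Problem:** Given $F$, find the least $C$ for which (3) can equal $F$ everywhere, equal $F$ on any prescribed $B_R$, or approximate $F$ arbitrarily well on any prescribed $B_R$.

Both maps commute with translations, so it is enough to compare their entries at $0\in G$.

### 2.2 Symbols

For $\xi\in\mathbb Z^d$, the symbol of a filter is $\hat K(\xi)=\sum_gK_ge^{2\pi i\xi\cdot g/p}$. The symbol $\hat{\mathcal D}(\xi)$ of a differential operator is its eigenvalue on $e^{2\pi i\xi\cdot x}$. We collect the symbols of the $D_i$ in a column vector $\hat D(\xi)\in\mathbb C^{2I}$, and likewise those of the $\mathcal D_i$ in $\hat{\mathcal D}(\xi)$.

Let $J$ be the symmetric matrix with $x^TJx=\sum_ix_{2i-1}x_{2i}$. It is rational and invertible. The polarized quadratic part of $F(U)_0$ takes the value $\hat D(\xi)^TJ\hat D(\eta)$ on the Fourier modes $\xi$ and $\eta$.

## 3 Reduction to quadratic networks

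### 3.1 Exact representation and sums of squares

A *square decomposition* of $F$ with $n$ terms is an identity

$$
F(U)=\sum_{j=1}^nH_j*(K_j*U+b_j)^2+b_0. \tag{4}
$$

Comparing its linear and quadratic parts on Fourier modes gives

$$
\sum_j2b_j\hat H_j(\xi)\hat K_j(\xi)=\hat L(\xi),\qquad
\sum_j\hat H_j(\xi+\eta)\hat K_j(\xi)\hat K_j(\eta)=\hat D(\xi)^TJ\hat D(\eta). \tag{5}
$$

To treat pointwise and arbitrary output filters together, let $\Gamma$ be $\{0\}$ or $G$. We call a term or channel *alternating* if its bias is zero, its inner filter $K$ is nonzero, and the translate of $K$ by some element of $\Gamma$ is $-K$. This cannot happen when $\Gamma=\{0\}$.

**Lemma 1.** *Let $F_\theta$ have activation $\sigma_2$, $C$ channels, and output filters supported in $\Gamma$.*

*(a) If $F_\theta=F$ near $0$, then $F$ has a square decomposition with at most $C$ terms.*

*(b) If $F_\theta=F$ everywhere, then $F$ has a square decomposition in which at most $C/2$ terms are not alternating.*

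*In both cases the output filters of the decomposition are supported in $\Gamma$.*

*Proof.* Absorb the channels with $K_c=0$ into $b_0$. For $g\in\Gamma$, put $y_{c,g}(U)=(K_c*U)_g+b_c$. We use $\sigma_2(y)=\frac12y^2+\frac12y|y|$.

(a) Near $0$, the function $\sigma_2(y_{c,g})$ equals $y_{c,g}^2$ if $b_c>0$ and vanishes if $b_c<0$. The terms $y|y|$ from the channels with $b_c=0$ add up to an odd function that is positively homogeneous of degree two. This function is a polynomial near $0$, so it is a quadratic form, and being odd it vanishes. What remains is an identity (4) near $0$, and hence everywhere.

(b) The function $\rho=\sum_{c,g}(H_c)_g\,y_{c,g}|y_{c,g}|$ is a polynomial. Collect its terms according to the zero hyperplane $\Pi$ of $y_{c,g}$, so that $\rho=\sum_\Pi\gamma_\Pi\,y_\Pi|y_\Pi|$. Smoothness at a point lying only on $\Pi$ forces $\gamma_\Pi=0$. Thus

$$
F(U)_0=\tfrac12\sum_{c,g}(H_c)_g\,y_{c,g}^2+b_0 .
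$$

Call two channels equivalent if they share a hyperplane. If $y_{c',g'}=\lambda y_{c,g}$, then $y_{c',g'+h}=\lambda y_{c,g+h}$ for all $h\in\Gamma$. So this is an equivalence relation, and each class contributes a single term of the form (4).

Suppose a class consists of one channel $c$ that is not alternating. If $y_{c,g}=\lambda y_{c,g'}$, then $|\lambda|=1$, because the gradients have the same norm. The value $\lambda=-1$ would make $c$ alternating. Hence the functions $y_{c,g}$ with a given hyperplane $\Pi$ coincide, and $\gamma_\Pi=0$ says that their coefficients sum to zero. Such a class contributes nothing. Every remaining class has at least two channels or is a single alternating channel. ∎

### 3.2 Approximation with a general activation

For a finite set $\Xi=-\Xi\subset\mathbb Z^d$, let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in $\Xi$. We measure consistency with (1) by

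$$
\mathcal E_\Xi(F_\theta)=\sup_{u\in\mathcal T,\ \|u\|_{L^2}\le1}\|F_\theta(S_pu)-S_p\mathcal F(u)\|_\infty .
$$

Averaging over the input gives an approximate form of (5), with no smoothness assumption on $\sigma$.

**Lemma 2.** *There is a constant $c_\Xi$, depending only on $\Xi$, with the following property. For every $p$ and every network (3), there are real numbers $\mu_c,\lambda_c$ such that, for all $\xi,\eta\in\Xi$,*

$$
\Big|\sum_c\mu_c\hat H_c(\xi)\hat K_c(\xi)-\hat{\mathcal L}(\xi)\Big|\le c_\Xi\,\mathcal E_\Xi(F_\theta),
$$

$$
\Big|\sum_c\lambda_c\hat H_c(\xi+\eta)\hat K_c(\xi)\hat K_c(\eta)-\hat{\mathcal D}(\xi)^TJ\hat{\mathcal D}(\eta)\Big|\le c_\Xi\,\mathcal E_\Xi(F_\theta).
$$

*Proof.* Fix a smooth radial probability density $\varphi$ supported in the unit ball of $\mathcal T$. For continuous $\psi:\mathcal T\to\mathbb R$, the average $\bar\psi(u)=\int\psi(v)\varphi(v-u)\,dv$ is smooth. Its first two derivatives at $0$ are bounded by a constant times the supremum of $|\psi|$ on the unit ball. We apply this to $\psi(u)=F_\theta(S_pu)_0-\mathcal F(u)(0)$.

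Since $\varphi$ has mean zero, averaging changes the quadratic polynomial $\mathcal F(u)(0)$ only by a constant. For a channel $c$, let $\ell_g(u)=(K_c*S_pu)_g$. These linear forms are related by translations, which act orthogonally on $\mathcal T$. The average of $\sigma(\ell_g+b_c)$ is therefore $\bar\sigma_c\circ\ell_g$, where

$$
\bar\sigma_c(y)=\int\sigma\big(y+b_c+\ell_0(v)\big)\varphi(v)\,dv
$$

does not depend on $g$.

If $\ell_0=0$, set $\mu_c=\lambda_c=0$. Otherwise $\bar\sigma_c$ is smooth, because $\bar\sigma_c\circ\ell_0$ is, and we set $\mu_c=\bar\sigma_c'(0)$ and $\lambda_c=\frac12\bar\sigma_c''(0)$. Extend the first two derivatives of $\bar\psi$ at $0$ complex multilinearly and evaluate them on Fourier modes. Since $\ell_g(e^{2\pi i\xi\cdot x})=\hat K_c(\xi)e^{2\pi i\xi\cdot g/p}$, this gives both estimates. ∎

## 4 The number of channels for pointwise output layers

Write $f(U)=F(U)_0=U^TQU+L^TU$ with $Q$ symmetric, and define

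$$
r=\operatorname{rank}Q\le 2I,\qquad
\nu=\begin{cases}0,&L\in\operatorname{range}Q,\\1,&L\notin\operatorname{range}Q.\end{cases}
$$

We call a continuous activation *curved* if it is $C^2$ and not affine on some open interval. Examples are $\sigma_2$, tanh, the logistic function, softplus, ELU and GELU.

**Theorem 1.** *Let $F\neq0$ be as in (2), and consider networks with pointwise output.*

*(a) With activation $\sigma_2$, the least $C$ for which some $F_\theta$ equals $F$ everywhere is $2r+4\nu$.*

*(b) With activation $\sigma_2$, the least $C$ such that, for every $R$, some $F_\theta$ equals $F$ on $B_R$ is $r+1+\nu$.*

*(c) With any curved activation, $F$ is a locally uniform limit of networks with $r+1$ channels. With a monotone activation, it is not such a limit of networks with fewer channels.*

*The upper bounds use inner filters in the span of $L,D_1,\dots,D_{2I}$. The lower bounds allow arbitrary inner filters.*

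*Proof.* Diagonalize $Q=\sum_{j=1}^r\epsilon_jK_jK_j^T$, where $\epsilon_j=\pm1$ and the $K_j$ form a basis of $\operatorname{range}Q$.

*Upper bound in (a).* If $\nu=0$, completing the squares writes $f$ as a constant plus $r$ signed squares of affine functions. If $\nu=1$, we obtain $r+2$ squares from

$$
L^TU=\Big(\Lambda+\frac{L^TU}{2\Lambda}\Big)^2-\Big(\frac{L^TU}{2\Lambda}\Big)^2-\Lambda^2,\qquad\Lambda\ge1. \tag{6}
$$

Each square costs two channels, since $y^2=\sigma_2(y)+\sigma_2(-y)$.

*Upper bound in (b).* Up to a constant,

$$
f=y_0^2+\sum_{j=1}^{r+\nu}\pm y_j^2,
$$

where $y_0-\Lambda$ and $y_1,\dots,y_{r+\nu}$ are affine and bounded on $B_R$ uniformly in $\Lambda$. For $\nu=1$ this follows from (6), and for $\nu=0$ we take $y_0=\Lambda$. Now use the identities

$$
y_0^2+y^2=\Big(\frac{3y_0+4y}5\Big)^2+\Big(\frac{4y_0-3y}5\Big)^2,\qquad
y_0^2-y^2=\Big(\frac{5y_0+3y}4\Big)^2-\Big(\frac{3y_0+5y}4\Big)^2 .
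$$

Apply them to $y_1,y_2,\dots$ in turn, each time taking the first function on the right as the new $y_0$. We obtain $r+1+\nu$ signed squares of affine functions of the form $\gamma\Lambda+O(1)$, where each $\gamma>0$ is independent of $\Lambda$. For large $\Lambda$ all these functions are positive on $B_R$, so each square costs one channel.

*Upper bound in (c).* Choose $z$ in the interval where $\sigma$ is curved such that $a_1=\sigma'(z)$ and $a_2=\frac12\sigma''(z)$ are nonzero. Then $\phi(y)=\sigma(z+y)-\sigma(z)=a_1y+a_2y^2+o(y^2)$. Set

$$
f_\tau(U)=\sum_{j=1}^r\frac{\epsilon_j\,\phi(\tau K_j^TU)}{a_2\tau^2}+\frac{\phi(\tau^3L_\tau^TU)}{a_1\tau^3},\qquad
L_\tau=L-\frac{a_1}{a_2\tau}\sum_{j=1}^r\epsilon_jK_j .
$$

As $\tau\to0$, the first sum is $U^TQU+(L-L_\tau)^TU+o(1)$ and the last term is $L_\tau^TU+O(\tau)$. Both estimates are uniform on bounded sets, so $f_\tau\to f$.

*Lower bound in (c).* The case $r=0$ is clear. For $r\ge1$, choose $R$ so that $2R\|Qv\|_1>|L^Tv|$ for all unit vectors $v\in\operatorname{range}Q$. For each such $v$, the derivative $\partial_vf=2U^TQv+L^Tv$ takes both signs in the interior of $B_R$.

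Given a network with $r$ channels, take a unit vector $v\in\operatorname{range}Q$ orthogonal to its first $r-1$ inner filters. If $\sigma$ is monotone, then $F_\theta(U)_0$ is nondecreasing along $v$ everywhere, after replacing $v$ by $-v$ if necessary. If such networks converged to $F$ uniformly on $B_R$, then $f$ would be nondecreasing in the interior of $B_R$ along any limit point of these vectors. This is a contradiction.

*Lower bounds in (a) and (b).* A decomposition (4) with $n$ terms and pointwise output expresses

$$
\begin{bmatrix}Q&L/2\\L^T/2&-b_0\end{bmatrix}
$$

as a sum of $n$ matrices of rank at most one. This matrix has rank at least $r$. If $\nu=1$, its upper block row has rank $r+1$, and its last row is not in the span of the others. Hence $n\ge r+2\nu$ in both cases. Lemma 1 now gives (a), and also (b) when $\nu=1$. For $\nu=0$, part (b) follows from (c), since $\sigma_2$ is monotone. ∎

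**Corollary 1.** *Among all $F$ with at most $I$ interactions and filters in a given space of dimension $N$, the largest values of the three counts in theorem 1 are*

$$
\min\{4I+4,\,2N+2\},\qquad\min\{2I+2,\,N+1\},\qquad\min\{2I+1,\,N+1\}.
$$

*Proof.* We always have $r\le2I$ and $r+\nu\le N$. Conversely, every such pair occurs. Take $r+\nu$ independent filters, multiply the first $r$ in pairs, using one square if $r$ is odd, and let $L$ be the remaining filter or zero. Maximizing over these pairs gives the result. ∎

Taking $N=9$ gives the third column of table 1. For second-order PDEs in two dimensions one can take $N=6$, with one centered stencil for each derivative of order at most two. These counts carry over to time stepping.

**Corollary 2.** *Fix an explicit Runge–Kutta method, a step size, a number of steps, and a bounded set of initial data. Some $\sigma_2$ network with $r+1+\nu$ channels produces exactly the same iterates as $F$. With any curved activation, $r+1$ channels reproduce them within any prescribed tolerance.*

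*Proof.* All stage values computed with $F$ lie in some $B_R$, so theorem 1(b) gives the first claim. The second follows from theorem 1(c), because locally uniform convergence of continuous maps is preserved by finite sums and compositions. ∎

In particular, seven channels match the accuracy of the centered method of lines for every second-order PDE (1) in two dimensions, regardless of $I$.

**Remark.** Some condition on $\sigma$ is needed in theorem 1(c). On constant inputs, a ReLU network with $C$ channels is piecewise affine with at most $C+1$ pieces. For fixed $C$, it cannot approximate $u(1-u)$ arbitrarily well.

## 5 Lower bounds for filters of arbitrary size

Wide output filters can reduce the count considerably for particular schemes. With $H_\pm=M/2\pm L/(4R)$, we have

$$
L*U+M*(U\odot U)=H_+*(R+U)^2+H_-*(R-U)^2+\text{const}. \tag{7}
$$

So two channels suffice on $B_R$, and four everywhere, although $r$ is the number of nonzero entries of $M$. We now show that in the worst case not even one channel can be saved. Throughout this section, $I\ge1$ and $r=2I$.

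### 5.1 Test frequencies

We use frequency pairs $\xi=t+\alpha$ and $\eta=s-t$, whose sum $s+\alpha$ does not depend on $t$. Many equations then involve the same few values of the output symbols.

Given $a,k\ge2$, choose a set $A\subset\mathbb Z^d$ of size $a$ and an ordered set $T\subset\mathbb Z^d$ of size $k$ in one of two ways.

- *Axis configuration.* Identify $\mathbb Z$ with the first coordinate axis, and take $A=\{1,3,\dots,2a-1\}$ and $T=\{2a(j+2kj^2):1\le j\le k\}$.
- *Coordinate configuration.* If $d\ge a+k$, let $A$ and $T$ be disjoint sets of standard basis vectors.

With $s,t\in T$ and $\alpha\in A$, define

$$
\Xi^+=\{t+\alpha\}\cup\{s-t:t<s\},\qquad\Xi^-=\{t+\alpha\}\cup\{s-t:t>s\}.
$$

The listed frequencies are distinct and nonzero. This is clear in the coordinate configuration. On the axis, the $t+\alpha$ are distinct and odd. The differences are the even numbers $2a(j-i)(1+2k(i+j))$. After division by $2a$, such a number determines $j-i$ by reduction modulo $2k$, and then it determines $i+j$.

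**Lemma 3.** *Let $m_0=17ak^3$.*

*(a) Every real function on $\Xi^+$ is the restriction of the symbol of a filter. In the axis configuration this holds for $p\ge m_0$, with width at most $m_0$. In the coordinate configuration it holds for $p\ge3$, with width at most $3$.*

*(b) Let $m\ge m_0$ in the axis configuration, or $m\ge2$ in the coordinate configuration. The values on $\Xi^+$ of the symbol of an operator of order at most $m$ are $\mathbb C$-linearly independent linear forms in its coefficients. The same holds for $\Xi^-$.*

*Proof.* On the axis, $\Xi^+\subset[1,8ak^3]$ and $2|\Xi^\pm|\le m_0$. The function $\cos(2\pi\xi_1/p)$ is the symbol of a filter of width three, and it is injective on $\Xi^+$. Lagrange interpolation in this function gives (a). The Vandermonde determinant for the powers of $\partial_1$ gives (b).

In the coordinate configuration, the points of $\Xi^+$ have distinct two-element supports, as do those of $\Xi^-$. For the point with support $\{i,j\}$, consider $\partial_i\partial_j$ and its centered difference. Their symbols are real multiples of $\xi_i\xi_j$ and $\sin(2\pi\xi_i/p)\sin(2\pi\xi_j/p)$, which are nonzero at that point and vanish at the others. ∎

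### 5.2 Exact representation

A *zero pattern* of a list of polynomials records which of them vanish at a point. A list of $q$ polynomials of degree at most $\Delta$ in $n$ complex variables has at most $(1+q\Delta)^n$ zero patterns. This bound is due to Heintz; see [11], where such counts are also used to prove lower bounds in complexity.

**Theorem 2.** *There is a number $m_0$, bounded by a polynomial in $I$, with the following property. Suppose that either*

*(i) $d\ge1$, $p\ge m_0$ and $w=m_0$, or*

*(ii) $d\ge m_0$, $p\ge3$ is odd and $w=3$.*

*Let $L$ be any filter whose symbol is nonzero outside $p\mathbb Z^d$, such as the standard discrete Laplacian. Then there are filters $D_1,\dots,D_{2I}$ of width at most $w$ such that a $\sigma_2$ network with arbitrary filters needs at least $2I+2$ channels to equal $F$ near $0$, and at least $4I+4$ channels to equal $F$ everywhere.*

*Proof.* Put $a=r+1$, $\kappa=100a^5$ and $k=a\kappa$, and take $m_0$ from lemma 3. Use the axis configuration in case (i) and the coordinate configuration in case (ii). Write $A=\{\alpha_0,\dots,\alpha_r\}$.

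*Step 1: a labelling of pairs.* For complex variables $x_{tjc}$ and $h_{tjc}$, with $t\in T$, $0\le j\le r$ and $1\le c\le a$, form the $a\times a$ matrices

$$
M_{ts}=(x_{tjc}\,h_{sjc})_{j,c},\qquad t<s.
$$

Let $f_0=0$, and for $1\le j\le r$ let $f_j\in\mathbb C^a$ be the unit vector of row $j$. Call a label $j\in\{0,\dots,r\}$ *admissible* for $M$ if $My=f_j$ has a solution $y\ne0$. Call $M$ *deficient* if some label is not admissible.

A matrix whose row $0$ is nonzero is deficient. Indeed, if the labels $1,\dots,r$ are admissible, its range contains $f_1,\dots,f_r$ and a vector with nonzero entry in row $0$. It is then invertible, so the label $0$ is not admissible.

We claim that some labelling $\chi(t,s)\in\{0,\dots,r\}$ of the pairs $t<s$ has the following property:

> (∗) For any values of the variables, if $\chi(t,s)$ is admissible for $M_{ts}$ for all $t<s$, then fewer than $\binom\kappa2$ of these matrices are deficient.

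Admissibility depends only on the ranks of $M$ and $[M\ f_j]$, and hence only on which minors of $M$ vanish. There are at most $k^24^a$ minors in total. They have degree at most $2a$ in $2a^2k$ variables. Since $\log(1+2ak^24^a)\le10a$ for $a\ge3$, they have at most $\exp(20a^4\kappa)$ zero patterns.

Choose the labels independently and uniformly. For a pattern with at least $\binom\kappa2$ deficient matrices, the probability that all chosen labels are admissible is at most

$$
(1-1/a)^{\binom\kappa2}\le\exp\Big(-\frac{\kappa(\kappa-1)}{2a}\Big).
$$

Since $\kappa-1>40a^5$, the union bound proves the claim.

*Step 2: the scheme.* Let $e_0=0$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. By lemma 3(a), we can choose the filters so that

$$
\hat D(t+\alpha_j)=e_j,\qquad J\hat D(s-t)=e_{\chi(t,s)}\quad(t<s).
$$

Suppose that either lower bound fails. By lemma 1, $F$ has a square decomposition with at most $a$ terms that are not alternating.

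An alternating term has zero bias, so it does not contribute to the first identity in (5). For its inner filter $K$, there is $g\in G$ such that $\hat K(\xi)\ne0$ implies $e^{2\pi i\xi\cdot g/p}=-1$. This equation has no solution when $p$ is odd. On the axis it cannot hold for both an odd and an even frequency. In either case $\hat K(t+\alpha)\hat K(s-t)=0$, so the term does not contribute to the second identity at our test pairs. We may therefore discard the alternating terms from these equations, and pad with zero terms until exactly $a$ remain.

*Step 3: the contradiction.* Set $x_{tjc}=\hat K_c(t+\alpha_j)$, $h_{tjc}=\hat H_c(t+\alpha_j)$ and $y_{ts}=(\hat K_c(s-t))_c$. The second identity in (5) reads $M_{ts}y_{ts}=f_{\chi(t,s)}$. The first identity and $\hat L(s-t)\ne0$ give $y_{ts}\ne0$. Thus every $\chi(t,s)$ is admissible.

Since $\hat L(t+\alpha_0)\ne0$, for each $t$ there is a $c$ with $x_{t0c}h_{t0c}\ne0$. At least $k/a=\kappa$ elements of $T$ share the same $c$. For any two of them, row $0$ of $M_{ts}$ is nonzero. This gives $\binom\kappa2$ deficient matrices, contradicting (∗). ∎

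### 5.3 Approximation with any activation

Approximating networks may have unbounded weights, so we pass to limits of subspaces. The next lemma controls these limits by a transcendence degree count, a standard method in algebraic complexity [12]. Convergence of subspaces means convergence of their orthogonal projections.

**Lemma 4.** *Let $\Bbbk\subset\mathbb C$ be a field. For finitely many indices $i$, let $M_i(z)$ be a matrix of rational functions over $\mathbb Q$ in $z\in\mathbb C^n$, let $V_i$ be a matrix over $\Bbbk$, and let $v_i$ be a complex vector. Assume that the entries of all the $v_i$ are jointly algebraically independent over $\Bbbk$. Suppose that, along a sequence of points $z$, each $M_i(z)$ is defined and has full column rank, and its range converges to a subspace $W_i$ containing $V_iv_i$. Then $\operatorname{range}V_i\subset W_i$ for all but at most $n$ indices.*

*Proof.* Write $W_i$ as the range of a matrix $B_i$ that has an identity block in a suitable set of rows. The corresponding block $M_i'(z)$ of $M_i(z)$ is eventually invertible, and $M_i(z)M_i'(z)^{-1}\to B_i$. Any $n+1$ rational functions of $z$ over $\mathbb Q$ satisfy a nonzero polynomial relation over $\mathbb Q$, and this relation passes to the limit. Hence the field $\Bbbk'$ generated over $\Bbbk$ by the entries of all the $B_i$ has transcendence degree at most $n$ over $\Bbbk$.

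If $\operatorname{range}V_i\not\subset W_i$, some linear form $\ell$ over $\Bbbk'$ vanishes on $W_i$ and has $\ell V_i\ne0$. Then $\ell V_iv_i=0$ expresses one entry of $v_i$ in terms of the others over $\Bbbk'$. If there are $q$ such indices and the $v_i$ have $S$ entries in total, comparison of transcendence degrees gives $S\le n+S-q$. ∎

**Theorem 3.** *There is a number $m_0$, bounded by a polynomial in $I$, such that the following holds whenever $m\ge2$ and $\max\{m,d\}\ge m_0$. Let the symbol of $\mathcal L$ be nonzero on $\mathbb Z^d\setminus\{0\}$, as for $\mathcal L=\Delta$. For Lebesgue almost every choice of operators $\mathcal D_1,\dots,\mathcal D_{2I}$ of order at most $m$, there are a finite set $\Xi$ and $\varepsilon_0>0$ such that*

$$
\mathcal E_\Xi(F_\theta)\ge\varepsilon_0
$$

*for every grid size $p$, every continuous activation, and every network (3) with at most $2I$ channels and arbitrary filters.*

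In contrast, theorem 1(c), applied to a consistent finite difference scheme on a fine grid, makes $\mathcal E_\Xi$ arbitrarily small with $2I+1$ channels. The idea of the proof is that, with $2I$ channels, the quadratic part constrains the output filters so much that they cannot also produce the linear term.

*Proof.* Put

$$
\kappa=2r^2(r+1)+1,\qquad a=2(r\kappa+r+1),\qquad k=(8ra+1)(\kappa+1),
$$

and take $m_0$ from lemma 3. Use the axis configuration if $m\ge m_0$, and the coordinate configuration otherwise. Let $\Xi=\Xi^+\cup(-\Xi^+)$, and write

$$
d_{t\alpha}=\hat{\mathcal D}(t+\alpha)^T,\qquad v_{ts}=J\hat{\mathcal D}(s-t),\qquad\ell_{t\alpha}=\hat{\mathcal L}(t+\alpha)\ne0 .
$$

Let $\Bbbk_0$ be the countable field generated by the $\ell_{t\alpha}$. A nonzero polynomial vanishes only on a null set of real points. By lemma 3(b), the following therefore holds for almost all operators: the entries of the $d_{t\alpha}$ and of the $v_{ts}$ with $t<s$ are jointly algebraically independent over $\Bbbk_0$, and so are those of the $d_{t\alpha}$ and of the $v_{ts}$ with $t>s$. Fix such operators.

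Suppose that $\mathcal E_\Xi\to0$ along a sequence of grids, activations and networks, which we pad to $r$ channels. We suppress the sequence index and pass to subsequences when needed. Take $\mu_c,\lambda_c$ from lemma 2, and perturb any zero $\lambda_c$ so slightly that the errors still tend to zero. Define row vectors, diagonal matrices and column vectors by

$$
x_{t\alpha}=(\hat K_c(t+\alpha))_c,\quad H_{s\alpha}=\operatorname{diag}\big(\lambda_c\hat H_c(s+\alpha)\big),\quad y_{ts}=(\hat K_c(s-t))_c,\quad b=(\mu_c/\lambda_c)_c .
$$

Then

$$
x_{t\alpha}H_{s\alpha}y_{ts}\to d_{t\alpha}v_{ts}\quad(s\ne t),\qquad x_{t\alpha}H_{t\alpha}b\to\ell_{t\alpha}. \tag{8}
$$

Let $M_{ts}$ and $V_t$ be the $a\times r$ matrices with rows $x_{t\alpha}H_{s\alpha}$ and $d_{t\alpha}$, respectively. By algebraic independence, $V_t$ has rank $r$. From now on we use only (8). After another small perturbation, we may thus assume that every $H_{s\alpha}$ is invertible and every $M_{ts}$ has rank $r$.

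*Step 1: the ranges.* We may assume that the range of $M_{ts}$ converges to a subspace $W_{ts}$. For $s\neq t$, it contains $V_tv_{ts}$ by (8). The matrices $M_{ts}$ depend polynomially on $2rak$ variables. Apply lemma 4 over the field generated by the entries of the $d_{t\alpha}$, once to the pairs $t<s$ and once to the pairs $t>s$. It follows that $\operatorname{range}V_t\subset W_{ts}$ with at most $4rak$ exceptions.

The exceptional pairs form a graph on $T$ of average degree at most $8ra$. By Turán's bound, it has an independent set of size $k/(8ra+1)=\kappa+1$. Write this set as $\{o\}\cup T'$, with $|T'|=\kappa$. For distinct $t,s$ in it, projecting the columns of $V_t$ onto the range of $M_{ts}$ gives $r\times r$ matrices $P_{ts}$ such that

$$
x_{t\alpha}H_{s\alpha}P_{ts}\to d_{t\alpha}\qquad(\alpha\in A). \tag{9}
$$

They are eventually invertible, because $V_t$ has rank $r$.

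*Step 2: the output symbols.* For distinct $t,s\in T'$, put

$$
E_{s\alpha}=H_{o\alpha}^{-1}H_{s\alpha},\qquad X_{ts\alpha}=P_{to}^{-1}E_{s\alpha}P_{ts},\qquad\tilde d_{t\alpha}=x_{t\alpha}H_{o\alpha}P_{to}.
$$

By (9), both $\tilde d_{t\alpha}$ and $\tilde d_{t\alpha}X_{ts\alpha}$ tend to $d_{t\alpha}$. We may assume that the row space of $[\mathrm{Id}\ \ X_{ts\alpha}]$ converges. Its limit then contains $d_{t\alpha}[\mathrm{Id}\ \ \mathrm{Id}]$.

Fix $s$. The matrices $X_{ts\alpha}$ are rational functions of at most $2r^2\kappa+ra$ variables, namely the entries of the $P_{to}$, the $P_{ts}$ and the diagonal matrices $E_{s\alpha}$. Apply lemma 4 over $\mathbb Q$ to the transposes, with the $d_{t\alpha}^T$ as the independent vectors. For all but $2r^2\kappa+ra$ pairs $(t,\alpha)$, the limit is the row space of $[\mathrm{Id}\ \ \mathrm{Id}]$. This means that

$$
X_{ts\alpha}\to\mathrm{Id}. \tag{10}
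$$

Summing over $s$, at most $\kappa(2r^2\kappa+ra)$ triples violate (10). A random subset of $T'$ of size $r+1$ contains two given elements with probability $r(r+1)/(\kappa(\kappa-1))=1/(2r\kappa)$. For some such subset $T''$, at most $r\kappa+a/2=a-r-1$ violating triples have $t,s\in T''$. Hence there is a set $A'\subset A$ of size $r+1$ such that (10) holds for all distinct $t,s\in T''$ and all $\alpha\in A'$.

*Step 3: from $t\ne s$ to $t=s$.* Fix $\beta\in A'$, and let $Y_{s\alpha}=E_{s\alpha}E_{s\beta}^{-1}-\mathrm{Id}$. For distinct $t,s\in T''$ and $\alpha\in A'$,

$$
P_{to}^{-1}Y_{s\alpha}P_{to}=X_{ts\alpha}X_{ts\beta}^{-1}-\mathrm{Id}\to0. \tag{11}
$$

The linear term in (8) involves the missing case $t=s$. We recover it for one $s$ by the trace argument familiar from leverage scores. A related finiteness property over valued fields appears in [13].

On the $r$-dimensional space of diagonal matrices, consider the $r+1$ positive definite Hermitian forms $q_t(Y)=\|P_{to}^{-1}YP_{to}\|_F^2$, for $t\in T''$. In a basis that is orthonormal for their sum $q$, their traces add up to $r$. Some $q_s$ therefore has trace at most $r/(r+1)$. Then $q_s\le\frac r{r+1}q$, or equivalently

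$$
q_s\le r\sum_{t\in T''\setminus\{s\}}q_t .
$$

Along a subsequence, $s$ is fixed. By (11), $q_s(Y_{s\alpha})\to0$, which says that

$$
Z_\alpha:=P_{so}^{-1}E_{s\alpha}E_{s\beta}^{-1}P_{so}\to\mathrm{Id}\qquad(\alpha\in A').
$$

*Step 4: the linear term.* The vector $\omega=P_{so}^{-1}E_{s\beta}b$ does not depend on $\alpha$, and

$$
x_{s\alpha}H_{s\alpha}b=\tilde d_{s\alpha}P_{so}^{-1}E_{s\alpha}b=\tilde d_{s\alpha}Z_\alpha\,\omega .
$$

So the square matrix with rows $[\tilde d_{s\alpha}Z_\alpha,\ x_{s\alpha}H_{s\alpha}b]$, $\alpha\in A'$, is singular. By (8), its limit has rows $[d_{s\alpha},\ \ell_{s\alpha}]$, and the limit is singular too. Since $\ell_{s\alpha}\ne0$, the determinant of the limit is a nonzero polynomial over $\Bbbk_0$ in the entries of the $d_{s\alpha}$. This contradicts their algebraic independence. ∎

## 6 Examples

We apply theorem 1 in two dimensions, with centered first differences and the five-point Laplacian.

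| Right-hand side | $I$ | $(r,\nu)$ | Count in [1] | Everywhere | Bounded sets | Any accuracy |
|---|---|---|---|---|---|---|
| Fisher: $\Delta u+u(1-u)$ | 1 | $(1,1)$ | 10 | 6 | 3 | 2 |
| Burgers: $\Delta u-u(u_x+u_y)$ | 1 | $(2,1)$ | 10 | 8 | 4 | 3 |
| Hamilton–Jacobi: $\Delta u+u_x^2+u_y^2$ | 2 | $(2,1)$ | 16 | 8 | 4 | 3 |
| Porous medium: $u\Delta u+u_x^2+u_y^2$ | 3 | $(4,0)$ | 22 | 8 | 5 | 5 |

*Table 2. The last three columns give the least numbers of $\sigma_2$ channels with pointwise output.*

The Fisher scheme also has the form (7). With $3\times3$ output filters, two channels therefore represent it exactly on any bounded set. The experiments of [1] use ten channels with $5\times5$ filters for this equation.

## 7 Conclusion and further work

For the architecture of [1], the least number of channels is determined by the rank of the quadratic part and by whether the linear filter lies in its range. The resulting worst-case counts $4I+4$, $2I+2$ and $2I+1$ remain optimal for filters of every size, and the last is optimal over all continuous activations.

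Theorems 2 and 3 let the stencil width, the order or the dimension grow with $I$. Some growth is unavoidable by corollary 1, but our polynomial thresholds are large and have not been optimized. We do not determine the worst case for two-dimensional $3\times3$ schemes when wide output filters are allowed. The weights in theorem 1(c) also grow as the error decreases, and it remains to be seen how closely training can approach these minimal networks.
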